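# Extremum Seeking Nonovershooting Control of Analytic Strict-Feedback Systems Through Unknown Control Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonovershooting tracking when unknown control gains vanish and change sign on unknown subsets of the state space, so that the relative degree is not well defined. For a real analytic block of a strict-feedback system, we give a geometric condition that is necessary and sufficient for the block to follow every smooth reference arbitrarily closely in open loop. We then construct one model-free extremum seeking law that does so for every block satisfying the condition. For analytic multivariable plants made of such blocks, with bounded-input bounded-state internal dynamics, the law tracks bounded Lipschitz references with zero overshoot, any prescribed accuracy and bounded signals, whenever the output starts below the reference. For scalar chains with one unknown gain, the condition reduces to two explicit tests. The results assume exact measurements and unconstrained inputs, which can be very large.

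## I. Introduction

Nonovershooting control asks an output to approach a reference without crossing it. Krstić and Bement [1] solved this problem for known strict-feedback systems. When the sign of the control gain is unknown, the main tools for regulation and tracking are Nussbaum gains [2], funnel control [3], and extremum seeking (ES) based on Lie bracket averaging [4]–[6]. Lu, Lyu, Mo, Hong and Yu [7] recently combined [1] with ES to obtain approximately nonovershooting tracking under unknown control direction.

An attraction of ES, noted in [7], is that the gain may pass through zero. Yet [7] assumes that its state-dependent gain is bounded away from zero, and [2], [3], [6] also require the input to be effective at every state. A zero that depends on the state is harder than one that depends only on time, because the feedback itself can hold the plant next to it. Section IV shows that this happens to the controller of [7] once its gain assumption is dropped.

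Tracking through such singularities is a classical problem even for known models [8]–[11]. A well-defined relative degree is essentially necessary for asymptotic tracking of an open set of references [12], so approximate tracking is the natural goal. A recent model-based design crosses isolated transversal singularities with a bounded error excursion [13]. We know of no earlier characterization of the singular sets that permit arbitrarily accurate tracking, nor of a controller that handles all of them without a model.

This work provides both for analytic systems with exact measurements and unconstrained inputs. The contributions are as follows.

- A block of a strict-feedback system can approximately follow every reference if and only if it satisfies a condition that we call *passability*. One ES law, which reads only a scalar error, works for every passable block (Theorem 1).
- If all blocks are passable and bounded outputs give bounded internal states, a cascade of these laws achieves zero overshoot with bounded signals from any initial output below the reference. All drifts and all virtual and actual gain matrices are unknown (Theorem 2).
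- For the analytic plants of the form treated in [7], two explicit tests are necessary and sufficient for making all tracking errors ultimately small. The input bound is then nearly polynomial in the inverse accuracy (Theorem 3).

Several ingredients have precedents. Exhaustive search and threshold-driven switching come from universal adaptive control [14], [15]. Path approximation by Lie brackets in the nonsingular case is due to [16]. Inputs that are generic for all initial states of an analytic system appear in [17]. The main new device is an explicit dither, built from prime powers, that leaves every passable singular set at a guaranteed rate.

**Notation.** $|\cdot|$ is the Euclidean norm, $\mathbf e_l$ is the $l$th unit vector, and $\mathbf 1$ is the vector of ones. Vector inequalities hold componentwise. A box is a product of compact intervals, and $K^+$ is the box $K$ enlarged by 1 on every side. We set $\dim\emptyset=-1$ and write $q_j$ for the $j$th prime. Constants $C$ may change from line to line but never depend on the index $k$.

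## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider the plant

$$
\dot\eta=\psi_0(\eta,x_1),\qquad \dot x_i=G_i(\underline x_i)x_{i+1}+\psi_i(\underline x_i),\quad i=1,\dots,n, \tag{1}
$$

where $x_i\in\mathbb R^{m_i}$, $\underline x_i=(\eta,x_1,\dots,x_i)$, the input is $u=x_{n+1}$, and the output is $y=x_1$. All maps are real analytic on the whole space and unknown. The states $x_i$ are measured. The internal state $\eta$ is unmeasured and may be absent. The plant of [7] has the form of the scalar chain

$$
\dot x_i=x_{i+1}+\psi_i(\underline x_i)\quad(i<n),\qquad \dot x_n=g(x)u+\psi_n(x). \tag{2}
$$

**Problem of interest.** Given $\varepsilon,\lambda>0$ and a reference $y_r$ with $e_0=y_r(0)-y(0)>0$, keep all signals bounded and ensure

$$
0<y_r(t)-y(t)<\varepsilon\mathbf 1+e_0e^{-\lambda t},\qquad\forall t\ge0. \tag{3}
$$

**Assumption 1.** The reference $y_r$ is bounded and Lipschitz.

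**Assumption 2.** If $x_1$ is bounded on $[0,T)$, $T\le\infty$, then so is $\eta$.

Each step of (1) is a *block*

$$
\dot z=f_z(z,w),\qquad \dot w=f_w(z,w)+G(z,w)v, \tag{4}
$$

with $z=\underline x_{i-1}\in\mathbb R^d$, $w=x_i\in\mathbb R^m$ and input $v=x_{i+1}\in\mathbb R^p$. With $\xi=(z,w)$, write it as $\dot\xi=f+\sum_l g_lv_l$. The fields $g_l$ and their brackets have only $w$-components, so we regard their values as vectors in $\mathbb R^m$.

The *singular set* $Z$ consists of the states at which the $g_l$ and their iterated brackets do not span $\mathbb R^m$. Put $Z_z=\{w:(z,w)\in Z\}$ and define the *shadow*

$$
B=Z\cup\{(z,w):\dim Z_z\ge m-1\}. \tag{5}
$$

For $m=p=1$, $Z$ is the zero set of the gain, and $B$ is the union of the lines $\{z\}\times\mathbb R$ that meet it. An *orbit* is the set of states reached from one state by forward and backward flows of $f,g_1,\dots,g_p$.

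**Definition 1.** A block is *passable* if $B$ contains no nonempty open subset of any orbit, in the manifold topology of that orbit.

**Definition 2.** A *reference* for (4) is a smooth curve $\xi_r=(z_r,w_r)$ on a compact interval $[0,T]$ with $\dot z_r=f_z(z_r,w_r)$. The block is *assignable* if, for every reference and every $\varepsilon>0$, some bounded measurable input keeps the trajectory from $\xi_r(0)$ within $\varepsilon$ of $\xi_r$ on $[0,T]$.

**Assumption 3.** Every block of (1) is passable.

**Remark 1.** Assignability says that $w$ can serve as a virtual control, given full knowledge of the model and the future reference. Passability holds trivially when $Z$ is empty. It also holds if no trajectory of the drift $f$ remains in $B$ for a time interval of positive length. ∎

### B. Orbits and Subanalytic Sets

We use the following facts about analytic vector fields.

**(F1)** [18] Each orbit is an immersed analytic submanifold whose tangent spaces are the values of the generated Lie algebra. In particular, the rank of that algebra is constant on orbits.

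**(F2)** [19] If the orbit of $\xi$ has dimension $s$, some composition of $s$ flows of the generators, started at $\xi$, has rank $s$ as a function of the flow times at arbitrarily small positive times.

**(F3)** [20] For each nested bracket $g_I$ of length $s$ and either sign, some composition of at most $4^s$ flows of the fields $\pm g_l$, each for time $a$, displaces the state by $\pm a^sg_I+O(a^{s+1})$, uniformly on compact sets.

**(F4)** [21] On a box, the common zero set of a family of analytic functions equals that of a finite subfamily.

We call globally subanalytic sets and functions *definable*. They include semialgebraic ones and analytic maps restricted to boxes.

**(F5)** [22] Definability is preserved by Boolean operations, projection, composition, and minima and maxima over definable sets. A definable set is a finite disjoint union of analytic cells. Its frontier has smaller dimension, projection does not raise dimension, and its dimension is at most that of its projection plus the largest fiber dimension. The parameters at which a fiber has a given dimension form a definable set.

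**(F6)** [23] For definable $F:\mathbb R^{L-1}\times\mathbb R\to\mathbb R$, there is a finite definable partition on each piece of which $F(s,t)=A(s)|t-\Theta(s)|^rH(s,t)$. Here $r\in\mathbb Q$, $A$ and $\Theta$ are definable, and $H$ lies between two positive constants.

**Lemma 1.** Let $\Gamma:[0,\bar\tau]^L\to[0,\infty)$, $\bar\tau>0$, be definable, with a zero set that has empty interior. Put $\tau^k=(q_1^{-k},\dots,q_L^{-k})$. Then there is $M$ such that $\Gamma(\tau^k)\ge e^{-Mk}$ for all large $k$.

Let $r_1,r_2,\dots$ run cyclically through the inputs $0,\mathbf e_1,\dots,\mathbf e_p$. Let $X_j(\xi,\tau)$ be the state of (4) reached from $\xi$ by applying $r_1,\dots,r_j$ for times $\tau_1,\dots,\tau_j$.

**Lemma 2.** Let the block be passable and let $K$ be a box. Let $\gamma:K^+\to[0,\infty)$ be continuous and definable, with all its zeros in $B$. Then there are $L$ and $M$ such that, for all large $k$,

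$$
\max_{j\le L}\gamma\big(X_j(\xi,\tau^k)\big)\ge e^{-Mk},\qquad\forall\xi\in K. \tag{6}
$$

Both lemmas are proved in the Appendix.

## III. Main Results

We design an ES module for one block and use it to characterize assignability. We then interconnect the modules and specialize to (2).

The module is given a continuous command $\alpha(t)\in\mathbb R^m$ and a tolerance $\delta\in(0,1]$. It reads only the cost

$$
V(t)=|w(t)-\alpha(t)|/\delta,
$$

which is zero initially. It runs in stages $k=1,2,\dots$. When $V$ reaches $\ell_k=1-1/(2k)$, the current action is abandoned and stage $k+1$ begins. Each stage starts with $j=1$ and repeats three steps.

1. **Rock.** Apply $v=r_j$ for time $q_j^{-k}$.
2. **Seek.** Record $V_0=V$ and run one of the searches below. Read $V$ at the start and after every pulse, and stop with *success* at the first reading $V\le1/4$.
3. **Update.** After a success set $j=1$. After a failure increase $j$ by one.

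Put $a_k=1/k!$. A *pulse* $\sigma\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_p\}$ is the input $v=U_k\sigma$ applied for time $\theta_k$, where $U_k=a_k/\theta_k\ge1$.

*Line search (for $m=p=1$).* Set $\theta_k=a_k^4$. A pulse *passes* if it lowers $V$ by at least $a_k^{3/2}$. Apply the pulse $+1$, and set $\sigma=1$ if it passes and $\sigma=-1$ otherwise. Apply pulses $\sigma$ until one does not pass. If any pulse has passed, retreat by applying pulses $-\sigma$ until $V\ge V_0$, using at most $a_k^{-2}$ of them. Then declare failure.

*Tree search (for any $m,p$).* Set

$$
N_k=(k!)^k,\qquad P_k=4(2p)^{N_k},\qquad\theta_k=e^{-kP_k}.
$$

Traverse depth first the tree of all words of at most $N_k$ pulses. Move to a child by applying its last pulse, and return by applying the opposite pulse. If $V>V_0+2^{-k}$ on first arrival at a node, skip its descendants. Declare failure when the traversal ends at the root. At most $P_k$ pulses are used.

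**Remark 2.** A failed seek is undone, because a partial correction could hold the state at the singular set. Between successes the plant therefore essentially follows the rocking input, to which Lemma 2 applies. ∎

For later interconnection, we let the block receive a locally bounded input $\tilde v$ in place of $v$, provided that

$$
\int_I|\tilde v-v|\,dt\le\theta_k \tag{7}
$$

on each rock or pulse interval $I$ of stage $k$.

Fix a box $K=K_z\times K_w$. We define a *clearance* $\gamma$ on $K^+$, used only in the analysis. For the line search, let

$$
\gamma(z,w)=\min_{w'\in K_w^+}|G(z,w')|.
$$

For the tree search, (F4) gives $D$ such that the brackets of length at most $D$ span $\mathbb R^m$ on $K^+\setminus Z$. Let

$$
\Delta(\xi)=\min_{|b|=1}\max_{|I|\le D}|b^Tg_I(\xi)|,
$$

$$
\gamma(z,w)=\min_{w^*\in K_w}\ \max_{|w'-w^*|\le\delta/8}\ \min_{0\le s\le1}\Delta\big(z,w+s(w'-w)\big).
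$$

Both clearances are Lipschitz and definable, and vanish only in $B$. The last claim is immediate for the first clearance. For the second, let $(z,w)\notin B$, so that $w\notin Z_z$ and $\dim Z_z\le m-2$. The rays from $w$ through $Z_z\cap K_w^+$ then fill a set of dimension less than $m$. Hence every ball in $K_w^+$ contains a point $w'$ for which the segment $[w,w']$ misses $Z_z$, and compactness gives $\gamma(z,w)>0$.

**Lemma 3.** Suppose that $\xi(t)\in K$, $\alpha(t)\in K_w$, $\alpha$ is $\Lambda$-Lipschitz, and (7) holds. Given $M$, there are $C$ and $k_0$ such that, if $k\ge k_0$ and $2^{-k/2}\le\delta$, a seek of stage $k$ started at $\xi^0$ has these properties.

- (a) It lasts at most $a_k$, and $V\le V_0+2^{1-k}$ as long as it runs.
- (b) If it fails, it ends within $Ca_k$ of $\xi^0$.
- (c) It does not fail if $\gamma(\xi^0)\ge e^{-Mk}/2$.

For the line search, $C$ and $k_0$ are independent of $\delta$.

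The proof is in the Appendix.

**Lemma 4.** Let the module run on $[t_0,T)$, $T\le\infty$, on a passable block, subject to (7). Then $V<1$ on $[t_0,T)$. If also $\xi(t)\in K$, $\alpha(t)\in K_w$ and $\alpha$ is $\Lambda$-Lipschitz, then the stage index is bounded. For the line search,

$$
k\le\max\{k_1,\lceil2\log_2(1/\delta)\rceil\}, \tag{8}
$$

where $k_1$ depends only on the block, $K$ and $\Lambda$.

**Proof.** In stage $k$ we have $V\le\ell_k<1$ by construction.

Take $L,M$ from Lemma 2 and consider a large $k$ with $2^{-k/2}\le\delta$. A *round* begins whenever $j$ is set to 1. At that instant $V\le\ell_{k-1}$, and we denote the state by $\xi$.

Suppose that the first $L$ seeks of a round all fail. By Lemma 3(b), (7) and Gronwall's inequality, the $j$th seek starts within $Ca_k$ of $X_j(\xi,\tau^k)$ for each $j\le L$. By (6), one of these seeks starts with clearance at least $e^{-Mk}-Ca_k\ge e^{-Mk}/2$. This contradicts Lemma 3(c).

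A round therefore contains at most $L$ rocks and $L$ seeks. Each rock changes $V$ by at most $C2^{-k}/\delta$. Together with Lemma 3(a), this gives

$$
V\le\ell_{k-1}+C2^{-k}/\delta\le\ell_{k-1}+C2^{-k/2}
$$

throughout stage $k$. Since $\ell_k-\ell_{k-1}\ge1/(2k^2)$, the stage never ends if $k$ is large. For the line search, no constant above depends on $\delta$, which proves (8). ∎

Switching times cannot accumulate within a stage. Indeed, each failed seek takes at least $\theta_k$, and each success is followed by a rock of length $2^{-k}$.

**Theorem 1.** For an analytic block (4), the following are equivalent.

- **i)** The block is passable.
- **ii)** For every reference and all sufficiently small $\delta$, the module with $\alpha=w_r$, started at $\xi_r(0)$, keeps $|w-w_r|<\delta$ on $[0,T]$ with a bounded input.
- **iii)** The block is assignable.

**Proof.** For small $\delta$, Gronwall's inequality gives $|z-z_r|\le C\delta$ as long as $|w-w_r|<\delta$ and $t\le T$. Under i), Lemma 4 then bounds the stage index. The input is bounded, switching times do not accumulate, and the solution reaches $T$. Thus i) implies ii), and the same estimate shows that ii) implies iii).

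Now assume iii), and suppose that a nonempty open subset $\Sigma$ of an orbit lies in $B$. We construct a surface that trajectories can cross in at most one direction.

*Step 1: $\Sigma$ is a product.* After shrinking, $\Sigma$ is a closed analytic submanifold of a product of open balls $\Omega_z\times\Omega_w$. By (F1), a trajectory that starts on $\Sigma$ stays on it while it remains in this product.

Let $(z_0,w_0)\in\Sigma$ and $w_1\in\Omega_w$. Take the reference from $(z_0,w_0)$ whose $w$-component moves linearly to $w_1$ in time $T$. As $T\to0$, its $z$-component tends uniformly to $z_0$. By assignability, points of $\Sigma$ come arbitrarily close to $(z_0,w_1)$, so $(z_0,w_1)\in\Sigma$. Hence $\Sigma=Y\times\Omega_w$ for an analytic submanifold $Y$.

Since $f$ is tangent to $\Sigma$, we have $f_z(z,w)\in T_zY$ for $z\in Y$ and $w\in\Omega_w$. By analyticity this holds for all $w$. Thus both trajectories and references remain locally in $Y\times\mathbb R^m$. Moreover, $\{z\}\times\Omega_w\subset B$ and (5) give

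$$
\dim Z_z\ge m-1,\qquad\forall z\in Y. \tag{9}
$$

*Step 2: a tangent hypersurface.* We deduce from (9) that $Y\times\mathbb R^m$ contains a local analytic hypersurface $S=\{\varphi=0\}$, with $\partial\varphi/\partial w\ne0$, to which every $g_l$ is tangent. Put $Z'=Z\cap(Y\times\mathbb R^m)$.

If $Z'$ has interior in $Y\times\mathbb R^m$, the Lie algebra of the $g_l$ has constant rank less than $m$ on some open set. The Frobenius theorem gives a common first integral $\varphi$ with $\partial\varphi/\partial w\ne0$, and we take one of its level sets.

Otherwise, shrink $Y$ so that it is definable. By (9) and Baire's theorem, there is $R$ such that $\dim(Z_z\cap(-R,R)^m)\ge m-1$ on an open subset of $Y$. By (F5), the corresponding part of $Z'$ has a cell $S$ whose base is open in $Y$ and whose fibers have dimension $m-1$. The frontiers of the other cells have smaller dimension, so $Z'$ coincides with $S$ near some point. The flows of the $g_l$ fix $z$ and preserve $Z$ by (F1). The $g_l$ are therefore tangent to $S$ near that point.

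*Step 3: contradiction.* Either $L_f\varphi$ vanishes identically on $S$, or it has a fixed sign near some point of $S$. Changing the sign of $\varphi$ if necessary, we obtain $L_f\varphi\ge0$ on $S$ near a point $\xi_*\in S$. Since $L_{g_l}\varphi=0$ on $S$, trajectories near $\xi_*$ satisfy

$$
\dot\varphi\ge-C(1+|v|)|\varphi|. \tag{10}
$$

Hence $\varphi\ge0$ persists while they stay near $\xi_*$. Now take a reference from $\xi_*$ that moves $w$ a short distance along $-\partial\varphi/\partial w$ in a sufficiently short time. It stays near $\xi_*$ and ends where $\varphi<0$. It cannot be approximated by trajectories, contrary to iii). ∎

We now assign one module to each block of (1), with command $\alpha_i$, tolerance $\delta_i$ and output $v_i$, and set $u=v_n$. For the first module, let $\delta_1$ be the minimum of $1$, $\varepsilon/2$ and the components of $e_0$, and put

$$
\alpha_1(t)=y_r(t)-\delta_1\mathbf 1-(e_0-\delta_1\mathbf 1)e^{-\lambda t}. \tag{11}
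$$

Whenever module $i<n$ begins a stage $k$, at a time $t_*$, restart module $i+1$ at stage 1 with

$$
\delta_{i+1}=\frac{\theta_k}{1+2U_k+|x_{i+1}(t_*)|},\qquad
\delta_{i+1}\dot\alpha_{i+1}=v_i-\alpha_{i+1},\qquad \alpha_{i+1}(t_*)=x_{i+1}(t_*). \tag{12}
$$

Here $\theta_k$ and $U_k$ are those of module $i$. Simultaneous events are processed in order of increasing $i$.

**Theorem 2.** Consider the analytic plant (1) under Assumptions 1–3, with the controller (11)–(12). For every initial state with $y(0)<y_r(0)$, the following hold.

- **i)** The solution exists on $[0,\infty)$ and has finitely many switches on each bounded interval.
- **ii)** All states, commands and inputs are bounded, and the stage indices change only finitely often.
- **iii)** The output satisfies (3).

**Proof.** Between events the loop is a locally Lipschitz differential equation, and each event is followed by an interval without events. Let $[0,T^*)$ be the maximal interval before an escape or an accumulation of events. On it, $|x_i-\alpha_i|<\delta_i$ for all $i$ by construction.

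We first verify (7) for block $i<n$, whose actual input is $\tilde v=x_{i+1}$. During stage $k$ of module $i$, (12) gives $|\alpha_{i+1}|\le U_k+|x_{i+1}(t_*)|$. On a rock or pulse interval $I$, $v_i$ is constant, so $\alpha_{i+1}-v_i$ decays with time constant $\delta_{i+1}$. Since $I$ has length at most 1,

$$
\int_I|x_{i+1}-v_i|\,dt\le\delta_{i+1}+\delta_{i+1}\big(2U_k+|x_{i+1}(t_*)|\big)=\theta_k .
$$

For block $n$, (7) is trivial.

By Assumption 1, $\alpha_1$ is bounded and Lipschitz. Hence $x_1$ is bounded, and so is $\eta$ by Assumption 2. By Lemma 4, module 1 enters a last stage before $T^*$.

Suppose that $\underline x_i$ is bounded and modules $1,\dots,i$ have entered their last stages. Module $i+1$ is then never restarted again. By (12), its tolerance is constant and its command is bounded and Lipschitz. Thus $x_{i+1}$ is bounded, and Lemma 4 shows that module $i+1$ also enters a last stage.

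By induction, all signals are bounded and events do not accumulate. Hence $T^*=\infty$, which proves i) and ii). Finally, (11) and $|y-\alpha_1|<\delta_1$ give (3). ∎

**Remark 3.** Parts i) and ii) hold for any bounded Lipschitz $\alpha_1$ with $\alpha_1(0)=y(0)$. This yields an override for a bounded Lipschitz user command $y_d$ with $y_d(0)=y(0)$. The componentwise choice $\alpha_1=\min\{y_d,y_r-\delta_1\mathbf 1\}$ keeps $y<y_r$ at all times, and keeps $|y-y_d|<\delta_1$ whenever $y_d\le y_r-\delta_1\mathbf 1$. ∎

Finally, consider the chain (2) with $n\ge2$, drift $f$, and $z=(x_1,\dots,x_{n-1})$. We use two conditions.

- **(C1)** The set of $z$ for which $g(z,\cdot)$ has a zero has empty interior in $\mathbb R^{n-1}$.
- **(C2)** There is no state at which $g,L_fg,L_f^2g,\dots$ all vanish.

Let $y_r$ be smooth and bounded, together with its first $n$ derivatives. As in [1], [7], define $h_1=x_1-y_r$ and $h_{i+1}=\dot h_i+c_ih_i$ for $i<n$. If $h_1(0)<0$, choose the gains $c_i\ge1$ successively so that every $h_i(0)<0$. Let $x^r(t)=(z^r(t),x_n^r(t))$ be the state at which $h=0$.

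**Theorem 3.** For the analytic chain (2), the following hold.

- **i)** Assumption 3 is equivalent to (C1) and (C2).
- **ii)** Suppose that (C1) and (C2) hold, $h_1(0)<0$, and $h_n$ is available, as it is when $\psi_1,\dots,\psi_{n-1}$ and the reference derivatives are known. Let $\delta\le\min\{1,|h_n(0)|\}$. One line-search module with

$$
V=\big|h_n+\delta-(h_n(0)+\delta)e^{-t}\big|/\delta
$$

  keeps all signals bounded and gives $y<y_r$ and $\limsup_{t\to\infty}|h_i|\le2\delta$ for all $i$. For all sufficiently small $\delta$,

$$
\sup_{t\ge0}|u(t)|\le\delta^{-9\ln\ln(1/\delta)}. \tag{13}
$$

- **iii)** If (C1) fails, there are a smooth periodic $y_r$ and $\varepsilon>0$ such that no locally bounded input, from any initial state, gives $\limsup_{t\to\infty}|z-z^r|<\varepsilon$. If (C2) fails, the trajectory from some initial state is independent of the input.

**Proof.** **i)** The first $n-1$ blocks have empty singular sets. For the last block, induction shows that the first $n-j-1$ components of $\mathrm{ad}_f^j(g\mathbf e_n)$ vanish and that component $n-j$ equals $\pm g$, for $0\le j<n$. So every orbit containing a point with $g\ne0$ is open. Any other orbit is a drift trajectory inside $Z$. By analyticity, such a trajectory exists exactly when (C2) fails, and it violates passability. When all orbits are open, passability says that $B$ has empty interior, which is (C1).

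**ii)** The cost equals $|x_n-\alpha|/\delta$, where $\alpha$ depends only on $z$ and $t$. The bound $V<1$ gives

$$
-2\delta+(h_n(0)+\delta)e^{-t}<h_n<0 .
$$

The equations $\dot h_i=-c_ih_i+h_{i+1}$ then show that all $h_i$ are negative and bounded. Hence $x$, $\alpha$ and $\dot\alpha$ are bounded uniformly in $\delta$. Lemma 4 gives global existence, and the same equations give the ultimate bounds.

By (8), $k\le\lceil2\log_2(1/\delta)\rceil$ for small $\delta$. Since $|u|\le(k!)^3\le e^{3k\ln k}$ and $6/\ln2<9$, (13) follows.

**iii)** If (C1) fails, (9) holds on an open set $Y$. Steps 2 and 3 of the proof of Theorem 1 give a ball $\Omega$ and an analytic function $\varphi=\pm(x_n-\zeta(z))$ such that $\varphi\ge0$ persists while $z\in\Omega$.

For small $T$, there is a reference on $[0,2T]$ with $z^r\in\Omega$ and $\varphi(x^r(t))=\sin(\pi t/T)$. Extend its first component to a smooth periodic $y_r$. Along any trajectory or reference with $z\in\Omega$,

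$$
\int_{t_1}^{t_2}\varphi\,dt=\pm\Big(x_{n-1}(t_2)-x_{n-1}(t_1)-\int_{t_1}^{t_2}\big(\psi_{n-1}(z)+\zeta(z)\big)dt\Big).
$$

This expression is continuous in $z(\cdot)$ for the supremum norm. If $z$ stayed close enough to $z^r$ on a periodic translate of $[0,2T]$, the integral of $\varphi$ would be positive on the first half and negative on the second. This contradicts the persistence of $\varphi\ge0$.

If (C2) fails at $x^0$, then $g$ vanishes along the drift trajectory from $x^0$. By uniqueness, that trajectory is the solution for every input. ∎

**Remark 4.** An input-independent output cannot approach two different constant references. Thus (C1) and (C2) are necessary and sufficient for making the whole error vector $h$ ultimately as small as desired, for all references and all initial states below them. If $n=2$, they are also necessary and sufficient for the output problem (3). If $g$ does not depend on $x_n$, (C2) implies (C1) and is by itself necessary and sufficient for (3). For $n\ge3$, we do not claim that (C1) is necessary when only the output must be tracked. ∎

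## IV. Illustrative Examples

Consider first

$$
\dot x_1=x_2,\qquad\dot x_2=-1+x_1u. \tag{14}
$$

The gain vanishes only at $x_1=0$, and $L_f^2g=-1$. Theorems 2 and 3 therefore apply. The same holds for a pendulum driven by the acceleration of a cart, $\dot x_2=\sin x_1+u\cos x_1$, because $L_f^2g=-1$ wherever $\cos x_1=0$. The reference may cross the horizontal position or rest on it.

The controller of [7] can be trapped by (14). For $y_r=1$, its Lie bracket system is

$$
\dot x_1=x_2,\qquad\dot x_2=-1-\kappa x_1^2\chi(|h|)h_2,\qquad h_2=x_2+c_1(x_1-1).
$$

Here $\kappa>0$, and the design function $\chi$ is positive and increasing. We take it to be smooth. On $x_2=0$, the acceleration equals $-1$ at $x_1=0$ and increases strictly to $+\infty$ as $x_1\to-\infty$. So there is an equilibrium with $x_1<0$.

Both partial derivatives of the acceleration are negative there, so this equilibrium is exponentially stable. By the local practical stability theorem of [5], nearby solutions of the ES loop keep $x_1<0$ for all sufficiently large dither frequencies. Their tracking error exceeds 1 forever, however the other gains were chosen.

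System (14) also shows that large inputs are unavoidable. If $|x_1|\le\varepsilon$ ultimately and $|u|\le\bar u<1/\varepsilon$, then ultimately $\dot x_2\le-1+\varepsilon\bar u<0$, which contradicts the bound on $x_1$. Tracking $y_r=0$ to accuracy $\varepsilon$ thus requires $\sup|u|\ge1/\varepsilon$. In particular, $\varepsilon$ cannot be removed from (3) while the input stays bounded.

If the gain in (14) is changed to $x_2$, then (C2) holds but (C1) fails. The half-plane $x_2\le0$ is invariant for every input, so an output that has stopped rising can never rise again. Dependence on the last state is not always an obstruction, however. The chain $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=-1+(x_2^2+x_3^2)u$ satisfies both conditions.

Finally, consider

$$
\dot x_1=x_2,\qquad\dot x_2=\sin x_1+x_3\cos x_1,\qquad\dot x_3=1+x_2u,
$$

where a virtual gain and the actual gain both change sign. The second block is the pendulum. The third has shadow $\{x_2=0\}$. A drift trajectory inside this set would have constant $x_1$, $\dot x_3=1$ and $\sin x_1+x_3\cos x_1\equiv0$, which is impossible. By Remark 1, Theorem 2 applies.

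## V. Conclusion

We characterized the analytic blocks that can follow arbitrary references despite control singularities, and showed that one model-free ES law works for all of them. For strict-feedback plants made of such blocks, with bounded-input bounded-state internal dynamics, the law gives zero overshoot, prescribed accuracy and bounded signals.

The tree search establishes feasibility only, since its amplitudes grow like a tower of three exponentials in the stage index. Efficient multivariable searches, measurement noise, and the necessity of (C1) in weakened form for output-only tracking with $n\ge3$ remain to be studied.

## Appendix

**Proof of Lemma 1.** Let $Q_L$ be the multiplicative group generated by the rational powers of $q_1,\dots,q_L$. Unique factorization gives $1/q_L\notin Q_{L-1}$. Write $\asymp$ for equality up to factors bounded between positive constants.

1) Let $F$ be definable on $\mathbb R^L$. We claim that every increasing sequence of indices $k$ has a subsequence along which either $F(\tau^k)=0$ or $|F(\tau^k)|\asymp\beta^k$ for some $\beta\in Q_L$.

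This is clear for $L=0$. For $L\ge1$, pass to a subsequence lying in one piece of the partition in (F6), and apply the induction hypothesis to $A$ and $\Theta$. If $\Theta$ vanishes along the subsequence, then $|q_L^{-k}-\Theta|=q_L^{-k}$. Otherwise $|\Theta|\asymp\beta^k$ with $\beta\ne1/q_L$, so

$$
|q_L^{-k}-\Theta|\asymp\max\{\beta,1/q_L\}^k
$$

for large $k$. The formula in (F6) now proves the claim.

2) A definable set with empty interior contains $\tau^k$ for only finitely many $k$. By (F5), it suffices to treat a cell that is not open. If the cell is the graph of a definable function of the first $L-1$ variables, infinitely many such $k$ would contradict 1), since $1/q_L\notin Q_{L-1}$. Otherwise its base is a cell that is not open, and we use induction on $L$.

3) By 2), $\Gamma(\tau^k)>0$ for large $k$. If no $M$ existed, $k^{-1}\ln\Gamma(\tau^k)$ would tend to $-\infty$ along a subsequence. This contradicts 1), applied to $\Gamma$ extended by zero. ∎

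**Proof of Lemma 2.** Put $\nu=d+m$, $J=\nu(p+1)$ and $L=(\nu+1)J$. Choose $\bar\tau>0$ so that rocking trajectories of duration at most $L\bar\tau$ exist from $K^+$, and those from $K$ stay in $K^+$. Let $B_0=\gamma^{-1}(0)$, a definable subset of $B$.

Fix $\xi\in K^+$ with orbit $O$, and consider the analytic map

$$
[0,\bar\tau]^J\to O,\qquad\tau\mapsto X_J(\xi,\tau).
$$

The rocking fields $f,f+g_1,\dots,f+g_p$ generate the same Lie algebra as $f,g_1,\dots,g_p$, and each occurs in each of the $\nu$ cycles. Setting unused durations to zero produces the composition in (F2). The map thus has rank $\dim O$ somewhere, and by analyticity on a dense open set.

If the preimage of $B_0$ had interior, $B$ would contain an open subset of $O$. By passability, this preimage has dimension at most $J-1$.

Apply this to each of the $\nu+1$ successive groups of $J$ durations. By (F5), the set

$$
W=\{(\xi,\tau)\in K\times[0,\bar\tau]^L:\ X_{iJ}(\xi,\tau)\in B_0,\ i=1,\dots,\nu+1\}
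$$

has dimension at most $\nu+(\nu+1)(J-1)=L-1$. Its projection to the $\tau$-space has empty interior. This projection contains the zero set of the definable function

$$
\Gamma(\tau)=\min_{\xi\in K}\max_{j\le L}\gamma(X_j(\xi,\tau)).
$$

Lemma 1 gives (6). ∎

**Proof of Lemma 3.** Write $a=a_k$, $\theta=\theta_k$ and $\mu=e^{-Mk}/2$. Let the seek start at time $t^0$ and state $\xi^0=(z^0,w^0)$. We may assume $V_0>1/4$. We repeatedly use the fact that every positive power of $a$ tends to zero faster than any exponential in $k$.

1) *Line search.* No constant in this part depends on $\delta$. Since $V<1$, at most $a^{-3/2}$ pulses pass. The seek therefore uses at most $4a^{-2}$ pulses and lasts at most $4a^2\le a$. During it, $z$ and $\alpha$ change by $O(a^2)$. A pulse $\sigma$ started at $w$ changes $w$ by

$$
\sigma aG(z^0,w)+O(a^2). \tag{A.1}
$$

By symmetry, assume $w^0<\alpha(t^0)$. Each pulse starts with $|w-\alpha|>\delta/4$ and moves $w$ by $O(a)$, so $w$ stays below $\alpha$. The decrease of $\delta V$ during a pulse is thus also given by (A.1).

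If $\gamma(\xi^0)\ge\mu$, then $G(z^0,\cdot)$ has a fixed sign and modulus at least $\mu$. Every pulse of the correct sign passes, and no pulse of the other sign does. This proves (c).

If no pulse passes, at most two are applied, and (a) and (b) follow. Otherwise let $I$ be the interval swept by the passing pulses. It begins within $O(a)$ of $w^0$ and has length at most $2\delta$. By (A.1), each passing pulse starts where $\sigma G(z^0,w)\ge\delta\sqrt a-Ca$. Hence

$$
\sigma G(z^0,w)\ge\delta\sqrt a/2\quad\text{whenever }\operatorname{dist}(w,I)\le a^{3/4}.
$$

The retreat starts in this neighborhood, and there each of its pulses lowers $w$ by at least $\delta a^{3/2}/4$. The inequality $V\ge V_0$ holds once $w\le w^0-Ca^2$, and it requires $w\le w^0+Ca^2$. The retreat therefore stops within $O(a)$ of $w^0$, after at most $Ca^{-3/2}\le a^{-2}$ pulses. This proves (b). Throughout the seek $w\ge w^0-Ca$, so $V\le V_0+Ca/\delta$, which proves (a).

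2) *Tree search.* Let $\bar\xi$ solve $\dot{\bar\xi}=\sum_lg_l(\bar\xi)v_l$ from $\xi^0$. The seek lasts at most $P_k\theta\le a$, and $\int|v|\,dt\le P_k$. While $\bar\xi\in K^+$, (7) and Gronwall's inequality give

$$
|\xi-\bar\xi|\le CP_k\theta e^{CP_k}\le a \tag{A.2}
$$

for large $k$. Since $\xi\in K$, the curve $\bar\xi$ never leaves $K^+$.

Opposite pulses cancel exactly for $\bar\xi$, so its value at a node depends only on the word. In particular, $\bar\xi=\xi^0$ at the root, which proves (b).

Put $\bar V=|\bar w-\alpha(t^0)|/\delta$. By (A.2), $|V-\bar V|\le Ca$. Each pulse runs along an edge whose parent had $V\le V_0+2^{-k}$ on first arrival, and $\bar V$ varies by at most $Ca$ along an edge. This proves (a).

For (c), the bound $\gamma(\xi^0)\ge\mu$ gives a segment from $w^0$ to a point within $\delta/8$ of $\alpha(t^0)$ on which $\Delta(z^0,\cdot)\ge\mu$. By convexity, $\bar V\le V_0$ on this segment. Place $O(1/\rho)$ marks along it, including both ends, at spacing at most $\rho=\sqrt a$.

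Suppose that the distance from $\bar w$ to the next mark lies in $(\rho,2\rho]$. Then $\Delta(\bar\xi)\ge\mu/2$. Some signed bracket of length $s\le D$ thus has a component of at least $\mu/2$ toward the mark. By (F3), a word of at most $4^D$ pulses lowers the squared distance by at least

$$
\rho a^s(\mu-Ca)-Ca^{2s}\ge\rho a^D\mu/2 .
$$

Repeat this until the distance is at most $\rho$, and then pass to the next mark.

The resulting word has at most $Ca^{-D}/\mu\le N_k$ pulses. Each of its prefixes leaves $\bar w$ within $3\rho$ of the segment, so $V\le V_0+C\rho\le V_0+2^{-k}$ at the corresponding node. No prefix therefore has its descendants skipped. At the end of the word, $V\le1/8+C\rho\le1/4$. The seek succeeds there at the latest, which proves (c). ∎
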